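# On Multivariate Singular Spectrum Analysis: From Singular Values to Linear Recurrences

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular spectrum analysis (SSA) and its multivariate version (mSSA) rest on a premise: if the Hankel matrix of the data has $k$ large singular values, then the data nearly obey a linear recurrence of order about $k$. For infinite Hankel matrices this is the Adamyan–Arov–Krein theorem. We study how much order is needed on a finite window. For a single series, order $(1+\delta)k$ achieves error $C_\delta\sigma_{k+1}$ for every $\delta>0$, whereas order $k$ achieves no constant factor. For $N$ series sharing one recurrence, order $(2+\delta)k$ suffices, whereas order $(\frac{2N}{N+1}-\delta)k$ can lose a factor exponential in $k$. The critical ratio of order to rank is therefore exactly $1$ for SSA and tends to exactly $2$ for mSSA. The constants do not depend on $k$, $N$ or the length of the window. No positivity, stability, frequency separation or spectral gap is assumed. As applications, we characterize the approximate low-rank Hankel model in mean square and obtain a finite-sample guarantee for signal extraction from noisy, incomplete data.

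## 1. Introduction

A basic task in time series analysis is to describe a long record by a few trends, harmonics and transients. Such a description is a linear recurrence. SSA and mSSA look for it through the singular values of a Hankel matrix.

**Setup.** We have $N$ series $y_a(t)\in\mathbb C$, with $a\in[N]$ and $0\le t<T$, where $T=2m-1$ and $m\ge2$. Their stacked Hankel matrix $\mathsf H(y)$ has $m$ rows and $Nm$ columns. Its entry in row $i$ and column $(a,j)$ is $y_a(i+j)$, for $0\le i,j<m$. Its singular values are $\sigma_1(y)\ge\sigma_2(y)\ge\cdots$.

**Goal.** Given $k$, we seek series $\hat y$ that obey one common recurrence and satisfy
$$\|\mathsf H(y-\hat y)\|\le C\,\sigma_{k+1}(y),$$
with $C$ independent of $k$, $T$ and the data. How small can the order of the recurrence be?

### 1.1. Singular Spectrum Analysis and Signal Extraction

Classical SSA truncates the singular value decomposition of $\mathsf H(y)$ at rank $k$. The result is generally not Hankel, and averaging its antidiagonals generally destroys the low rank. So the output obeys no short recurrence, although both component extraction and recurrent forecasting presuppose one [8].

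Agarwal, Alomar and Shah [2] proved imputation and forecasting guarantees for a Page matrix variant of mSSA. Their model asks that Hankel matrices be approximately low-rank. They show that approximate recurrences belong to this model, and they leave signal extraction open. We study the reverse passage, from approximate rank to a recurrence.

### 1.2. Our Contributions

**The critical order.** Let $\mathcal E_d(y)$ be the smallest error achievable with order $d$. We prove the following bounds.

| Series | Order $d$ | Worst case of $\mathcal E_d/\sigma_{k+1}$ |
|---|---|---|
| $N=1$ | $k$ (even) | at least $\sqrt k/2$ |
| $N=1$ | $(1+\delta)k$ | at most $e^{C/\delta}$ |
| any $N$ | $(\frac{2N}{N+1}-\delta)k$ | at least $e^{c\delta^2k}$, for large $k$ |
| any $N$ | $(2+\delta)k$ | at most $C\delta^{-18}$ |

Thus the usual practice of reading the order off the singular values is correct for one series, up to an arbitrarily small proportion. It can fail badly already for two series. Slightly more than doubling the order repairs it for every $N$, and no factor smaller than two does.

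**Consequences for the model.** Approximately low Hankel rank is equivalent, in a weighted mean square, to being near a short recurrence. Such a recurrence can be estimated from noisy and missing data, with stochastic error of order $k\log T/(\rho T)$, where $\rho$ is the observation probability.

## 2. Related Work

**Infinite Hankel matrices.** Adamyan, Arov and Krein [1] proved that a bounded infinite Hankel matrix has a Hankel approximant of rank at most $k$ with error exactly $\sigma_{k+1}$. This does not apply to a finite window, since extending the data can create many new large singular values. The basic extension theorem for finite windows, which controls only the largest singular value, is due to Rochberg [18]; see also [5].

**Finite Hankel matrices.** Finite analogues are pursued in [3, 6] and posed as a goal in [17]. Rank one is treated in [13] and corank one in [19]. For positive semidefinite Toeplitz matrices, Kapralov et al. [11] obtain near-optimal structured approximants with logarithmic inflation of the rank and an additive error. For positive semidefinite Hankel matrices, Kapralov, Musco and Sheth [12] obtain error $\epsilon\|H\|$ with rank $O(\log m\log(1/\epsilon))$. We know of no earlier determination of the critical order, for one series or for many.

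**Estimation of recurrences.** For one fully observed series, Ostrovskii [16] attains a nearly parametric rate with a tractable estimator. Its output need not obey a short recurrence. The point of our statistical result is the form of the output rather than the rate.

**Borrowed techniques.** The use of invariant subspaces of an indefinite form goes back to Pontryagin and, for Hankel operators, to Treil and Volberg [21]. Replacing a measure by its quantiles is standard in potential theory [20]. We use the correspondence between Hankel matrices, Loewner matrices and rational interpolation [4, 7]. We choose interpolation points by maximal volume [9], in the symmetric form of [15].

## 3. Model

### 3.1. Linear Recurrences

**Definition 3.1.** For $d<T$, let $\mathcal R_d$ be the set of $y$ for which some nonzero $(Q_0,\dots,Q_d)\in\mathbb C^{d+1}$ satisfies
$$\sum_{i=0}^dQ_i\,y_a(t+i)=0\qquad(a\in[N],\ 0\le t<T-d).$$
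For $d\ge T$, let $\mathcal R_d$ contain every $y$. Put
$$\mathcal E_d(y)=\min_{\hat y\in\mathcal R_d}\|\mathsf H(y-\hat y)\|,$$
where $\|\cdot\|$ is the spectral norm.

**Proposition 3.1.** *The set $\mathcal R_d$ is the closure of the set of sums $\sum_{l=1}^dc_lz_l^t$, where $c_l\in\mathbb C^N$ and the $z_l$ are distinct and off the unit circle. Hence $\mathcal R_d+\mathcal R_{d'}\subset\mathcal R_{d+d'}$, and $\mathcal E_d(y)\ge\sigma_{d+1}(y)$.*

Our recurrences have complex coefficients. For real data, taking the real part of $\hat y$ does not increase the error. It gives a sum of at most $d$ exponentially modulated harmonics, or a limit of such sums.

### 3.2. Observations

The results of Section 4 are deterministic. In Section 5 we use the observation model of [2]. The latent series satisfy $|f_a(t)|\le\Gamma$. Each value $f_a(t)+\eta_a(t)$ is observed independently with probability $\rho$. The noise variables are independent, independent of the sampling, and centered, with sub-Gaussian norm at most $\gamma$.

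In the spatio-temporal model of [2], each $f_a$ combines $R$ factors with weights at most $\Gamma_1$. The Hankel matrix of each factor is entrywise within $\epsilon$ of rank $G$. Then $\mathsf H(f)$ is entrywise within $R\Gamma_1\epsilon$ of rank $RG$ [2, Appendix D].

## 4. Main Results

Throughout, $c$ and $C$ denote positive absolute constants, and $0<\delta\le1$.

### 4.1. Upper Bounds

**Theorem 4.1 (One series).** *If $N=1$, then for all $T$, $k$ and $y$,*
$$\mathcal E_{\lfloor(1+\delta)k\rfloor}(y)\le e^{C/\delta}\,\sigma_{k+1}(y).$$

**Theorem 4.2 (Many series).** *For all $N$, $T$, $k$ and $y$,*
$$\mathcal E_{\lfloor(2+\delta)k\rfloor}(y)\le C\delta^{-18}\,\sigma_{k+1}(y).$$

We prove Theorem 4.2 first, in Appendix B, because Appendix C uses it to prove Theorem 4.1.

**Remark.** The recurrence in Theorem 4.2 is constructed from eigenvectors and quantiles. Once it is known, the best $\hat y$ solves a convex problem. The proof of Theorem 4.1 uses a global maximization and is an existence proof.

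### 4.2. Lower Bounds

**Theorem 4.3.**

(i) *Let $N=1$ and let $k\ge2$ be even. There are $T$ and $y$ with $\mathcal E_k(y)>\frac12\sqrt k\,\sigma_{k+1}(y)$.*

(ii) *Let $N\ge1$ and $k\ge k_0(N,\delta)$. There are $T$ and $y$ such that*
$$\mathcal E_d(y)>e^{c\delta^2k}\,\sigma_{k+1}(y)\qquad\text{for all } d\le\Big(\frac{2N}{N+1}-\delta\Big)k.$$

The proof is in Appendix D. Let $\tau_N$ be the infimum of those $\tau$ for which $\mathcal E_{\lfloor\tau k\rfloor}$ is at most a constant times $\sigma_{k+1}$, uniformly in $T$, $k$ and $y$.

**Corollary 4.1.** *We have $\tau_1=1$ and $\frac{2N}{N+1}\le\tau_N\le2$. In particular $\tau_N\to2$.*

The gap between one series and many has a simple source. A frequency band that occupies $k$ dimensions on half the window occupies $2k$ dimensions on the whole window. A single series can spend $k$ frequencies and $k$ amplitudes on these dimensions. Many series must share their frequencies.

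## 5. Approximate Low-Rank Hankel Representation

In this section $k\ge1$. Set $d=\lfloor(1+\delta)k\rfloor$ if $N=1$, and $d=\lfloor(2+\delta)k\rfloor$ otherwise. We use the weighted mean square that is customary in SSA:
$$\mathsf{Err}(\hat f,f)=\frac{\|\mathsf H(\hat f-f)\|_F^2}{Nm^2}=\frac1{Nm^2}\sum_{a,t}\min(t+1,T-t)\,|\hat f_a(t)-f_a(t)|^2 .$$
Up to a constant, it dominates the ordinary mean squared error on the middle half of the window. Let
$$\Delta_k(f)=\frac1{Nm^2}\sum_{j>k}\sigma_j(f)^2.$$

**Proposition 5.1 (Characterization).** *For every $f$,*
$$\Delta_d(f)\le\min_{\hat f\in\mathcal R_d}\mathsf{Err}(\hat f,f)\le C_\delta\,\Delta_k(f).$$

In the spatio-temporal model, $\Delta_{RG}(f)\le(R\Gamma_1\epsilon)^2$. So every member of that model is near a recurrence of order $O(RG)$ on each window. This is a mean-square converse to the inclusion proved in [2].

Now suppose that $\rho$ is known. Let $Y$ consist of the observations divided by $\rho$, with zeros at the missing entries.

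**Theorem 5.1 (Signal extraction).** *Let $\rho T\ge\log T$, and let $\hat f\in\mathcal R_d$ minimize $\|\mathsf H(Y-\hat f)\|$. Then*
$$\mathbb E\,\mathsf{Err}(\hat f,f)\le C_\delta\Big(\Delta_k(f)+(\Gamma^2+\gamma^2)\frac{k\log T}{\rho T}\Big).$$
*With order $\lfloor(2+\delta)k\rfloor$, the same bound holds for the explicit approximant of Appendix B.*

For comparison, the imputation bound in [2] concerns the unweighted error, assumes balanced spectra, and scales as $\rho^{-4}/\sqrt{\min(N,T)T}$. The proofs for this section are in Appendix E.

## 6. Conclusion

On a finite window, Hankel singular values control approximation by recurrences up to a constant. The critical ratio of order to rank is one for a single series and two for arbitrarily many.

Three questions remain open here: the value of $\tau_N$ for fixed $N\ge2$, the optimal dependence on $\delta$, and an efficient algorithm for Theorem 4.1.

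## Appendix A. Helper Lemmas

**Notation.** Put $n=m-1$. Let $\mathcal P_d$ be the polynomials of degree at most $d$, let $\mathbb T$ be the unit circle, and let $D(z,r)$ be an open disc. Identify $y_a$ with the functional $\ell_a$ on $\mathcal P_{2n}$ given by $\ell_a(z^t)=y_a(t)$. Then $\mathsf H(y)$ is the matrix of the bilinear form $\sum_a\ell_a(fg_a)$ on $\mathcal P_n\times\mathcal P_n^N$.

*Proof of Proposition 3.1.* The case $d\ge T$ follows from the invertibility of Vandermonde matrices. For $d<T$, membership in $\mathcal R_d$ means that every $\ell_a$ vanishes on $Q\mathcal P_{2n-d}$, for some unit vector $Q\in\mathcal P_d$. By compactness, $\mathcal R_d$ is closed. The annihilator of $Q\mathcal P_{2n-d}$ always has dimension $d$, so it varies continuously with $Q$. For generic $Q$ it is spanned by the evaluations at the $d$ roots. Finally, a sum of $d$ exponentials has stacked Hankel rank at most $d$. ∎

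**Lemma A.1 (Fractional powers).** *Let $P\ne0$ be a polynomial with zeros in the closed unit disc. Let $0<\theta\le1$ and $R>1$. There is a polynomial $r$ of degree $\lfloor\theta\deg P\rfloor$, with zeros on $\mathbb T$, such that*
$$\Big|\log\Big|\frac{r(z)}{r(z')}\Big|-\theta\log\Big|\frac{P(z)}{P(z')}\Big|\Big|\le5\log\Big(1+\frac{|z-z'|}{R-1}\Big)\qquad(|z|=|z'|=R),\tag{1}$$
$$|r(1)/r(R)|\ge|P(1)/P(R)|^\theta.\tag{2}$$

*Proof.* Replace each zero of $P$ by its harmonic measure on $\mathbb T$. This preserves the logarithmic potential on $|z|\ge1$. Multiply the resulting measure by $\theta$, and write it as the image of Lebesgue measure under a monotone map $\phi:[0,\theta\deg P]\to\mathbb T$. For $\alpha\in[0,1)$, let $r_\alpha$ have the zeros $\phi(i+\alpha)$, $0\le i<\lfloor\theta\deg P\rfloor$.

Let $\Lambda$ be the logarithm on the right of (1). The function $x\mapsto\log|(z-x)/(z'-x)|$ is bounded by $\Lambda$ on $\mathbb T$. It is the log-modulus of a Möbius map, so it is monotone on two complementary arcs and has variation at most $4\Lambda$. The Riemann sum therefore errs by at most $4\Lambda$, and the omitted fractional interval contributes at most $\Lambda$. This proves (1) for every $\alpha$.

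The function $\log|(1-x)/(R-x)|$ is nonpositive on $\mathbb T$. So the average of $\log|r_\alpha(1)/r_\alpha(R)|$ over $\alpha$ is at least $\theta\log|P(1)/P(R)|$. Some $\alpha$ gives (2). ∎

**Lemma A.2 (Minors).** *If every principal minor of a complex symmetric matrix has modulus at most $1$, then every $j\times j$ minor has modulus at most $6^j$.*

*Proof.* We use Gurvits's theorem [10]: if $A_1,\dots,A_s$ are positive semidefinite $s\times s$ matrices of trace $1$ with sum $I$, then the coefficient of $t_1\cdots t_s$ in $\det\sum t_iA_i$ is at least $s!/s^s$.

Let $W$ be a principal submatrix of size $s\le2j$ that contains the given minor. Put $G=I+W^*W$ and
$$A_i=G^{-1/2}(e_ie_i^*+W^*e_ie_i^*W)G^{-1/2}.$$
Then $\sum A_i=I$. Since $WW^*=\overline{W^*W}$,
$$\operatorname{tr}A_i=\big((I+W^*W)^{-1}\big)_{ii}+1-\big((I+WW^*)^{-1}\big)_{ii}=1.$$
By Cauchy–Binet, the coefficient in question equals $\sum_K|\det W_{KK}|^2/\det G$. Hence $\det G\le(2e)^s$. Finally, $\det G$ is the sum of the squared moduli of all minors of $W$. ∎

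**Lemma A.3 (Gaussian polynomials).** *Let $q_\alpha\in\mathcal P_D$ be finitely many polynomials, not all zero. Let $g_\alpha$ be independent standard complex Gaussians. On $\mathbb T$, define by continuity*
$$\chi=\Big|\sum g_\alpha q_\alpha\Big|\Big/\Big(\sum|q_\alpha|^2\Big)^{1/2}.$$
*There is a measure $\ell$ on $\mathbb T$ of mass at most $2\pi D$ such that, for every arc $J$ and $0<s\le1$,*
$$\mathbb P\big(\inf_J\chi<s\big)\le10\sqrt s\,\big(1+\ell(J)\big).$$

*Proof.* Cancel common zeros. By the Fejér–Riesz theorem, $\sum|q_\alpha|^2=|O|^2$ on $\mathbb T$, where $O\in\mathcal P_D$ has no zeros in the closed disc.

We use the rational Bernstein inequality [14]. It says that $|f'|\le|B'|\sup_{\mathbb T}|f|$ on $\mathbb T$ for all $f\in\mathcal P_D/O$, where $B$ is the Blaschke product of degree $D$ with denominator $O$. So the unit vector $v=(q_\alpha/O)_\alpha$ satisfies $|v'|\le|B'|$. Take $\ell=|B'|\,|dx|$.

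Cut $J$ into at most $1+\ell(J)/s$ pieces of mass at most $s$. On each piece, $\chi$ starts below $2s^{3/4}$ with probability at most $4s^{3/2}$. Its variation on the piece has sixth moment at most $6s^6$, so exceeds $s^{3/4}$ with probability at most $6s^{3/2}$. A union bound finishes the proof. ∎

## Appendix B. Proof of Theorem 4.2

Here integrals over $\mathbb T$ use normalized arc length, and $\|f\|$ is the $L^2$ norm. We may assume $k\le n$. It suffices to prove the bound with $\sigma_{k+1}$ replaced by any $\epsilon>\sigma_{k+1}$ outside a finite set.

**Step 1. A polynomial that removes the large singular values.** For Laurent polynomials $\phi$ of degree at most $n$, put $\lambda_a(\phi)=\ell_a(z^n\phi)$. On $\mathcal V=\mathcal P_n\oplus\mathcal P_n^N$ define the Hermitian form
$$[u,u]=\epsilon(\|f\|^2+\|g\|^2)+2\operatorname{Re}\sum_a\lambda_a(f\bar g_a),\qquad u=(f,g).$$
It has $\kappa\le k$ negative squares, one for each singular value above $\epsilon$. By the choice of $\epsilon$, it is nondegenerate on both $\mathcal V$ and $\mathcal P_{n-1}^{1+N}$.

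Multiplication by $z$ is an isometry on the latter space. The orthogonal complements of its domain and range have equal signatures, so it extends to an isometry $U$ of $\mathcal V$.

Every isometry of such a space has a nonnegative invariant subspace $\mathcal M$ of codimension $\kappa$. To see this, take an eigenvector $v$ and use induction on the dimension. If $[v,v]\ne0$, apply the hypothesis to $v^\perp$, and adjoin $v$ when $[v,v]>0$. If $[v,v]=0$, apply it to $v^\perp/\mathbb Cv$ and take the preimage.

Let $q$ be the characteristic polynomial of $U$ on $\mathcal V/\mathcal M$. It has degree $\kappa$. For $u\in\mathcal P_{n-\kappa}^{1+N}$ we have $qu=q(U)u\in\mathcal M$. Hence $[qu,qu]\ge0$.

**Step 2. A quadrature formula.** Factor out the null space of the form $[qu,qu]$. Multiplication by $z$ is again an isometry on a subspace. Extend it to a unitary operator and diagonalize. This gives finitely many $\zeta_j\in\mathbb T$, $\alpha_j\in\mathbb C$ and $b_j\in\mathbb C^N$ with
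$$[qu,qu]=\sum_j|\alpha_jf(\zeta_j)+b_j^*g(\zeta_j)|^2.$$
Comparing terms, for every Laurent polynomial $\phi$ of degree at most $n-\kappa$ and every unit $v\in\mathbb C^N$,
$$\lambda(|q|^2\phi)=\sum_j\alpha_jb_j\phi(\zeta_j),\qquad\sum_j|\alpha_j|^2\phi(\zeta_j)=\sum_j|v^*b_j|^2\phi(\zeta_j)=\epsilon\int|q|^2\phi.\tag{3}$$

**Step 3. The recurrence and a pointwise inequality.** Put $R=1+1/n$. Let $\tilde q$ have its zeros in the closed disc and satisfy $|\tilde q|=|q|$ on $\mathbb T$; it is obtained by reflecting zeros. Apply Lemma A.1 to $\tilde q$ with exponent $\delta$, and call the result $p$. Define
$$q^\#(z)=z^\kappa\overline{q(1/\bar z)},\qquad Q=qq^\#p,\qquad d=2\kappa+\lfloor\delta\kappa\rfloor.$$
If $d>2n$ there is nothing to prove. Otherwise set
$$\theta=\frac1{2+\delta},\qquad s=\theta(\delta n-\{\delta\kappa\}),\qquad h=\lfloor s/11\rfloor,$$
where braces denote the fractional part. Then $s\ge0$, $\theta(2n-d)=n-\kappa-s$, and $h+1\ge c\delta n$. Let
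$$\omega(\zeta)=\frac1n\sup\big\{|r(\zeta)|^2:\ r\in\mathcal P_{n-\kappa-h},\ \|qr\|\le1\big\}.$$
This is a nonnegative Laurent polynomial of degree at most $n-\kappa-h$, and $|q|^2\omega\le2$ on $\mathbb T$.

We claim that if $G=QG_1$ with $G_1\in\mathcal P_{2n+2h-d}$, then
$$|pG_1(\zeta)|\le C\delta^{-17}\,\omega(\zeta)\,\|G\|_\infty\qquad(\zeta\in\mathbb T).\tag{4}$$

Only moduli on $\mathbb T$ matter, and the only property of $p$ we use is (1). So we may rotate to $\zeta=1$, reflect all zeros into the closed disc, and write $G=q^2pG_1\neq0$. Every polynomial $P$ with zeros in the closed disc satisfies $|P(x)|\le|P(Rx)|$ on $\mathbb T$.

Write $\hat P(x)=|P(Rx)/P(R)|$ and $w(x)=1+2n|x-1|$. Let $r_0$ come from Lemma A.1 applied to $G_1$ with exponent $\theta$. By (1),
$$\hat r_0\le\hat G_1^\theta w^5,\qquad\hat q^{\,\delta}\le\hat p\,w^5.$$
Since $2\theta+\delta\theta=1$, these give $\hat q\,\hat r_0\le\hat G^\theta w^8$. Also $\deg G\le4n$, so
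$$\hat G\le\beta:=e^4\|G\|_\infty/|G(R)|,\qquad\beta\ge1.$$
It follows that $|qr_0(x)|^2\le|qr_0(R)|^2\,\beta\,w(x)^{16}$ on $\mathbb T$.

Now take
$$r=r_0\cdot\Big(\frac{1+z+\dots+z^h}{h+1}\Big)^9.$$
Its degree is at most $n-\kappa-s+10h\le n-\kappa-h$. Integrating the last bound gives
$$n\|qr\|^2\le C\delta^{-17}|qr_0(R)|^2\beta.$$
On the other hand, (2) and $2\theta\le1$ give
$$|r(1)|^2\ge|r_0(R)|^2\,\frac{|pG_1(1)|}{|pG_1(R)|}.$$
Dividing these two estimates proves (4).

**Step 4. A bounded symbol.** Let $\mathcal F$ be the Fejér kernel of degree $h$, so that $\mathcal F\ge0$, $\int\mathcal F=1$ and $\mathcal F(1)=h+1$.

For $F=QF_1$ with $F_1\in\mathcal P_{2n-d}$, write $z^{-n}F=|q|^2\phi_F$, where $\phi_F=z^{\kappa-n}pF_1$. Apply (4) to $G(z)=F(z)z^h\mathcal F(z\bar\zeta)$ and use $\|G\|_\infty\le5n\int|G|$. We obtain
$$|\phi_F(\zeta)|\le C\delta^{-18}\omega(\zeta)\int|F(z)|\,\mathcal F(z\bar\zeta).$$
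By Hahn–Banach, there are functions $\Psi_j$ such that
$$\phi_F(\zeta_j)=\int F\Psi_j\ \text{ for all such }F,\qquad|\Psi_j(z)|\le C\delta^{-18}\omega(\zeta_j)\mathcal F(z\bar\zeta_j).$$

Put $E=\sum_j\alpha_jb_j\Psi_j$. By (3), $\ell(F)=\int FE$ for all $F\in Q\mathcal P_{2n-d}$. For fixed $z$, use Cauchy–Schwarz and then (3) with $\phi(\zeta)=\omega(\zeta)\mathcal F(z\bar\zeta)$. Since $\int|q|^2\phi\le2$, this gives $|v^*E(z)|\le C\delta^{-18}\epsilon$ for every unit $v$.

Therefore $\hat y(t)=y(t)-\int z^tE$ belongs to $\mathcal R_d$, and
$$\|\mathsf H(y-\hat y)\|\le\sup_{\mathbb T}|E|\le C\delta^{-18}\epsilon.\qquad∎$$

## Appendix C. Proof of Theorem 4.1

Theorem 4.2 reduces the problem to a sum of at most $3k$ exponentials. We split the exponents into nearly orthogonal clusters. In each cluster, rational interpolation gives an approximant of nearly minimal order whose error has few large singular values. A second use of Theorem 4.2 removes those.

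### C.1. Setup, Notations

Call the $m$th roots of unity *nodes*. Give each the weight $w_x=1/m$, and put $\nu=\sum w_x\delta_x$. For a rational function $\beta$ with no pole at a node, define
$$L_\beta(z,z')=\frac{\beta(z)-\beta(z')}{z-z'},\qquad\mathbf L_\beta=\big[\sqrt{w_xw_{x'}}\,L_\beta(x,x')\big]_{x,x'},$$
with the derivative on the diagonal.

The polynomials $\phi_x=(z^m-1)/(\sqrt m\,(z-x))$ form an orthonormal basis of $\mathcal P_n$. In this basis, the Hankel form of $\sum_lc_lz_l^t$ has matrix $\mathbf L_\beta$, where
$$\beta(z)=-\sum_l\frac{c_l(z_l^m-1)^2}{z-z_l}.$$
By taking limits, every $\beta$ of degree at most $D$ with no pole at a node corresponds to an element of $\mathcal R_D$.

Let $Z$ be a set of $d\le m$ points off $\mathbb T$, which we call *poles*. Put $c_z(x)=1/(x-z)$, and let $X\subset L^2(\nu)$ be the span of the $c_z$, $z\in Z$. It has dimension $d$, and we regard its elements as rational functions. Define
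$$K(z)=\sup\{|u(z)|^2:u\in X,\ \|u\|\le1\},\qquad\mu=K\nu.$$
The measure $\mu$ has mass $d$.

Let $\operatorname{vol}(Z)$ be the Gram determinant of the $c_z$. Call $Z$ *indecomposable* if
$$\operatorname{vol}(Z)<\tfrac12\operatorname{vol}(Z')\operatorname{vol}(Z'')$$
for every partition of $Z$ into nonempty sets $Z',Z''$.

**Changes of variable.** Apply $\psi(z)=(z-p)/(1-\bar pz)$ to the nodes and poles, and multiply each $w_x$ by $|\psi'(x)|$. Up to unimodular diagonal factors, this preserves $\mathbf L_\beta$ and $X$. It therefore preserves $\mu$ and indecomposability.

If $1-|p|\ge c/m$, then each gap between consecutive nodes remains comparable to the weights of both its endpoints. We use three consequences, all with absolute constants.

- **(R1)** If $D(z,r)$ contains two nodes, then $\nu(D(z,r))\le Cr$ and $\int_{|x-z|\ge r}|x-z|^{-2}d\nu\le C/r$.
- **(R2)** An arc $J$ that contains a node has $\nu(J)\ge c|J|$.
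- **(R3)** If $y\in\mathbb T$, $D(y,s)$ contains two nodes and $C_1s\le1$, then some node satisfies $s\le|x-y|\le C_1s$.

### C.2. Geometry of an Indecomposable Set

**Lemma C.1.** *For each $A\ge1$ there are $c_A,C_A>0$ with the following property. Suppose that $\mathbb T\cap D(z_0,r)\subset B\subset\mathbb T\cap D(z_0,Ar)$, that $D(z_0,Ar)$ contains two nodes, and that*
$$\nu(B)\ge r/A,\qquad\mu(B)\le c_A.$$
*Then $D(z_0,r/2)$ contains no pole, and $K\le C_A/r$ there.*

*Proof.* Constants in this proof depend on $A$. Let $z\in D(z_0,3r/4)\setminus\mathbb T$. Then $\|c_z1_B\|^2\ge c/r$, while (R1) gives $\|c_z1_{B^c}\|^2\le C/r$. Every $u\in X$ satisfies $\|u1_B\|^2\le c_A\|u\|^2$. Applying this to the projection of $c_z$ onto $X$, with $c_A$ small, gives
$$\operatorname{dist}(c_z,X)\ge c/\sqrt r.$$
In particular, $z$ is not a pole.

For $u\in X$, the difference quotient $(u-u(z))c_z$ also lies in $X$. Hence
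$$|u(z)|\operatorname{dist}(c_z,X)\le\|uc_z\|\le\|u\|/\operatorname{dist}(z,\mathbb T).$$
The function $|u|^{1/2}$ is subharmonic. The mean of $\operatorname{dist}(\cdot,\mathbb T)^{-1/2}$ over a disc of radius $r/4$ is at most $Cr^{-1/2}$. So $|u|\le C\|u\|/\sqrt r$ on $D(z_0,r/2)$. ∎

We apply this lemma only with an absolute constant $A$. Fix $c_0<1/2$ with $2c_0\le c_A$.

**Normalization.** Say that a closed arc is *full* if it contains two nodes and all but $c_0$ of the mass of $\mu$. Let $J$ be a shortest full arc. Change variables with $p$ on the radius through its midpoint, with $1-|p|\asymp|J|$ and with $1/\bar p$ not a pole.

Every full arc meets $J$ and is at least as long. Also $|\psi'|\asymp1/|J|$ within distance $|J|$ of $J$. So in the new variable, *every full arc has length at least $c$*. We assume this from now on.

Call a disc *heavy* if it contains two nodes and has $\mu$-mass greater than $c_0$. Let $r(z)$ be the largest $r\le1$ for which $D(z,r)$ is not heavy. This function is positive and $1$-Lipschitz.

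**Lemma C.2.** *If $Z$ is indecomposable, then*
$$\int_{\mathbb T}\frac{|dx|}{r(x)}\le Cd,\qquad\int\frac{d\nu}{r}\le Cd.$$

*Proof.* Mark at most $1+d/c_0$ points of $\mathbb T$ so that each arc without marks has mass at most $c_0$.

*There are no long empty annuli.* We claim that for a large absolute integer $L$ the following holds. If $y\in\mathbb T$, the disc $D(y,a)$ is heavy, and $b=2^La/3\le1$, then some mark satisfies $a\le|x-y|\le b$.

Suppose not. For $2a\le s\le b/(2C_1)$ and $|z_0-y|=s$, apply Lemma C.1 with $r=s/2$ and
$$B=\{x\in\mathbb T:\ s/2\le|x-y|\le2C_1s\}.$$
Here $\mu(B)\le2c_0$, and $\nu(B)\ge cs$ by (R2) and (R3). So this range of $s$ contains no poles, and $K(z_0)\le C/s$.

Split the poles into an inner set $Z'$ and an outer set $Z''$. Apply the maximum principle to $(z-y)u(z)$ outside for $u\in X'$, and to $u$ inside for $u\in X''$. This gives
$$K'(z)\le\frac{Ca}{|z-y|^2}\quad(|z-y|\ge2a),\qquad K''(z)\le\frac Cb\quad\Big(|z-y|\le\frac b{2C_1}\Big).$$
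With $D_*=D(y,\sqrt{ab})$, (R1) yields
$$\mu'(\mathbb T\setminus D_*)+\mu''(D_*)\le C\sqrt{a/b}.$$

Take $L$ large. Then $Z'\ne\emptyset$, because $D(y,a)$ is heavy. Also $Z''\ne\emptyset$, because there are no short full arcs. The orthogonal projections onto $X'$ and $X''$ satisfy $\|P'P''\|_F^2\le C\sqrt{a/b}\le\frac12$. Hence
$$\frac{\operatorname{vol}(Z)}{\operatorname{vol}(Z')\operatorname{vol}(Z'')}=\prod_i\big(1-\sigma_i(P'P'')^2\big)\ge\frac12,$$
a contradiction.

*Counting.* Let $Y_0\subset Y_1\subset\cdots$ be maximal $2^{-j}$-separated sets of marks, and put $Y_{-1}=\emptyset$. Call $(y,j)$ *active* if $y\in Y_j$ and $D(y,3\cdot2^{-j})$ is heavy.

If $2^{-j-1}\le r(x)<2^{-j}$, then $x$ lies within $2\cdot2^{-j}$ of some $y$ with $(y,j)$ active. So it suffices to show that there are at most $Cd$ active pairs. Those with $j<L$ number at most $C$.

For an active pair with $j\ge L$, the claim supplies another point of $Y_j$ at distance less than $2^{L+1-j}$ from $y$. One of these two points is not in $Y_{j-L-1}$. Charge the pair to that point. Each mark is charged at no more than $L+1$ levels, and at most $C2^L$ times per level. This proves the first bound.

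For the second, note that $w_x\le Cr(x)$ at every node. So $w_x/r(x)$ is at most a constant times the integral of $1/r$ over an adjacent gap. ∎

### C.3. Approximating One Cluster

**Proposition C.1.** *Let $\beta=\sum_{z\in Z}a_zc_z$, where $Z$ is indecomposable and has $d$ points. Suppose that $\sigma_{k+1}(\mathbf L_\beta)\le\epsilon$, where $\epsilon>0$. Let $0<\eta\le1$ and $j=\lfloor\eta d\rfloor$. Then some rational $\tilde\beta$ of degree at most $\min(k+4j,2d)$, with no pole at a node, satisfies*
$$\sigma_{13j+1}(\mathbf L_{\beta-\tilde\beta})\le e^{C/\eta}\epsilon.$$

*Proof.*

**Step 1. Candidate interpolation points.** Call a node $x$ *wide* if $D(x,r(x))$ contains another node, and *narrow* otherwise. Let $\mathcal D$ be the compact set formed by the narrow nodes and the closed discs of radius $r(x)/4$ about the wide nodes. We have
$$K(z)\le C/r(z)\qquad(z\in\mathcal D).\tag{5}$$
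For wide nodes this is Lemma C.1. For narrow nodes it follows from $K(x)\le1/w_x$.

A narrow node $x$ is at distance at least $r(x)/2$ from the rest of $\mathcal D$. Indeed, every other node $x'$ satisfies $|x-x'|\ge r(x)$, and hence $r(x')\le2|x-x'|$.

For $y\in\mathbb T$, put
$$p_y=(1+r(y))y,\qquad\theta_y(z)=\frac{\sqrt{r(y)r(z)}}{|z-p_y|}.$$
Every $z\in\mathcal D$ is within $r(z)/3$ of $\mathbb T$. The Lipschitz property then gives $|z-p_y|\ge r(y)/4$, and so
$$|z-p_y|\asymp|z-y|+r(y)\asymp|z-y|+r(z).$$

Call a family of points $y\in\mathbb T$ *separated* if the discs $D(y,r(y)/100)$ are disjoint. For such a family,
$$\sum_y\theta_y(z)^2\le C\int_{\mathbb T}\frac{r(z)\,|dx|}{(r(z)+|z-x|)^2}\le C\qquad(z\in\mathcal D).\tag{6}$$

By Lemma C.2, the circle has length $\Lambda\le Cd$ in the metric $|dx|/r$. Choose a set $\mathcal Y$ of $\max(1,\lfloor\eta\Lambda/C'\rfloor)$ points, equally spaced in this metric, with $C'$ a large constant. This family is separated. Since $\log r$ is $1$-Lipschitz in the metric,
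$$2(|\mathcal Y|-1)\le j,\qquad\max_{y\in\mathcal Y}\theta_y(z)\ge e^{-C/\eta}\quad(z\in\mathcal D).\tag{7}$$

**Step 2. Maximal volume.** Let $\lambda=C''\epsilon/\eta^2$ with $C''$ large, and put
$$\hat L(z,z')=\sqrt{r(z)r(z')}\,L_\beta(z,z')/\lambda.$$
Choose a finite set $I=\{z_i\}\subset\mathcal D$ that maximizes $|\det\hat L_{II}|$, the empty determinant being $1$. The maximum exists and $|I|\le d$, because the kernel has rank at most $d$.

Write $\hat A=\hat L_{II}$, $\hat M=\hat L_{\cdot I}\hat A^{-1}$ and $\hat S=\hat L-\hat M\hat A\hat M^{\mathsf T}$. Consider the symmetric kernel
$$W=\begin{pmatrix}-\hat A^{-1}&\hat M^{\mathsf T}\\ \hat M&\hat S\end{pmatrix}$$
on $I\sqcup(\mathcal D\setminus I)$. The principal pivot identity [22] states that
$$|\det W_{JJ}|=|\det\hat L_{I\triangle J,\,I\triangle J}|\,/\,|\det\hat A|$$
for every finite $J$. This is at most $1$. By Lemma A.2, all $s\times s$ minors of $W$ have modulus at most $6^s$.

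Put $\pi_x=w_x/r(x)$, so that $\sum\pi_x\le Cd$. Define matrices with rows indexed by the nodes:
$$\mathbf S=\big[\lambda\sqrt{\pi_x\pi_{x'}}\,\hat S(x,x')\big],\qquad\mathbf M=\big[\sqrt{\pi_x}\,\hat M(x)\big].$$
A node in $I$ contributes a zero row to $\hat S$ and a unit coordinate row to $\hat M$, so the bounds on minors persist. For any matrix, $\sigma_s^{2s}$ is at most the sum of the squared moduli of its $s\times s$ minors. Since $\sum_{|J|=s}\prod_{x\in J}\pi_x\le(Cd)^s/s!$, taking $s=j+1$ gives
$$\sigma_{j+1}(\mathbf S)\le C\lambda/\eta,\qquad\sigma_{j+1}(\mathbf M)\le C/\eta,\qquad\sigma_{j+1}(\hat A^{-1})\le C/\eta.\tag{8}$$

By (5), the evaluation map $u\mapsto(\sqrt{r(z_i)}\,u(z_i))_i$ on $X$ has squared Frobenius norm at most $Cd$. The matrix $\lambda\hat A$ is obtained by applying this map to both variables of $L_\beta$. Hence
$$\sigma_{k+2j+1}(\hat A)\le C\epsilon/(\eta\lambda).$$
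But by (8), at most $j$ singular values of $\hat A$ are below $\eta/C$. For $C''$ large we conclude that
$$|I|\le k+3j.\tag{9}$$

**Step 3. Interpolation identities.** Let $A=[L_\beta(z_i,z_{i'})]$ and $\Xi=\operatorname{diag}(z_i)$. Let $g$ be the matrix with rows $(\beta(z_i),1)$, and let $\mathsf J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}$. Then $\Xi A-A\Xi=g\mathsf Jg^{\mathsf T}$. Define
$$\Theta(z)=I_2-\mathsf Jg^{\mathsf T}(z-\Xi)^{-1}A^{-1}g,\qquad U=(\beta,1)\Theta,\qquad V=(1,0)\Theta.$$
Sylvester's determinant identity gives
$$\det\Theta(z)=\det(z-A^{-1}\Xi A)/\det(z-\Xi)=1.$$
Therefore $\det(V,U)=1$.

For a number $b$, let $B(z,b)$ be the row with entries $(b-\beta(z_i))/(z-z_i)$. Then $(b,1)\Theta(z)=(b,1)-B(z,b)A^{-1}g$, and
$$\frac{b-b'}{z-z'}-B(z,b)A^{-1}B(z',b')^{\mathsf T}=\frac{\det\big((b,1)\Theta(z),\,(b',1)\Theta(z')\big)}{z-z'}.\tag{10}$$
To verify (10), adjoin the points $z,z'$ with values $b,b'$ to the relation $\Xi A-A\Xi=g\mathsf Jg^{\mathsf T}$. Then multiply on the left by the block row $(-BA^{-1},I_2)$ and on the right by its transpose.

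In particular, $U$ is analytic near $\mathcal D$ and vanishes on $I$. Since $|\hat S|\le6$, (10) gives, for $z,z'\in\mathcal D$,
$$\big|\det\big(\theta_y(z)U(z),\,\theta_y(z')U(z')\big)\big|\le\frac{6\lambda\,r(y)\,|z-z'|}{|z-p_y|\,|z'-p_y|}\le48\lambda.$$

It follows that for each $y\in\mathcal Y$ there is $G_y\in SL_2(\mathbb C)$ with
$$|U(z)G_y|\le C\sqrt\lambda/\theta_y(z),\qquad|V(z)G_y|\ge c\,\theta_y(z)/\sqrt\lambda\qquad(z\in\mathcal D\setminus I).\tag{11}$$
For the first bound, choose a pair of the vectors $\theta_yU$ with largest determinant, send them to equal multiples of the coordinate vectors, and use Cramer's rule. If all these vectors lie on one line, contract that line instead. The second bound follows from $\det(V,U)=1$.

**Step 4. A random interpolant.** Let $g_y$ be independent standard Gaussian vectors in $\mathbb C^2$. Put
$$\xi(z)=\sum_{y\in\mathcal Y}\frac{r(y)}{(z-p_y)^2}\,G_yg_y,\qquad\varepsilon=\frac{U\xi}{V\xi},\qquad\tilde\beta=\beta-\varepsilon=-\frac{(0,1)\Theta\xi}{(1,0)\Theta\xi}.$$
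After clearing denominators, $\xi$ has degree at most $j$ by (7), and $\Theta$ has degree at most $|I|$. With (9), this gives the required degree of $\tilde\beta$.

By (6), (7) and (11), on $\mathcal D\setminus I$ we have
$$\mathbb E|U\xi|^2\le\frac{C\lambda}{r^2},\qquad\mathbb E|V\xi|^2\ge\frac{e^{-C/\eta}}{\lambda r^2}.\tag{12}$$
Let $\chi=|V\xi|/(\mathbb E|V\xi|^2)^{1/2}$ on $\mathbb T$. Lemma A.3 applies to it with $D=2d$. Almost surely $\chi$ is nonzero at every node, so $\tilde\beta$ has no pole at a node.

Define the row-valued function $F$ and the matrix $\mathbf E$ by
$$F(z)=U(z)\xi(z)\Big(\frac{\sqrt{r(z_i)}}{z-z_i}\Big)_i,\qquad\mathbf E=\Big[\frac{\sqrt{w_x}\,F(x)}{V(x)\xi(x)}\Big]_x.$$
At a node in $I$ the row of $\mathbf E$ is zero, by continuity. Indeed $F$ is analytic there, while $U\to0$ forces $|V|\to\infty$.

Apply (10) once with the values of $\beta$ and once with those of $\tilde\beta$, and subtract. Extending by continuity to all pairs of nodes, we get
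$$\mathbf L_{\beta-\tilde\beta}=\mathbf S+\mathbf M\mathbf E^{\mathsf T}+\mathbf E\mathbf M^{\mathsf T}-\lambda^{-1}\mathbf E\hat A^{-1}\mathbf E^{\mathsf T}-\mathbf S'.\tag{13}$$
Since $(\tilde\beta,1)\Theta=(-\xi_2,\xi_1)/(V\xi)$, the kernel of $\mathbf S'$ is
$$\frac{\det(\xi(z),\xi(z'))}{(z-z')\,(V\xi)(z)\,(V\xi)(z')}.$$
Clearing the denominators of $\xi$ shows that it has rank at most $j$.

**Step 5. Bounding $\mathbf E$.** Choose a maximal separated family of nodes $y_a$, and put $r_a=r(y_a)$. By Lemma C.2 it has at most $Cd$ members. The arcs $J_a=\mathbb T\cap D(y_a,r_a/16)$ cover the nodes, have bounded overlap, and satisfy $\nu(J_a)\le Cr_a$. Put $b_a=\sum_i\theta_{y_a}(z_i)^2$. By (6), $\sum_ab_a\le Cd$.

Suppose that $y_a$ is wide. We claim that
$$\mathbb E|F(z)|^2\le C\lambda b_a/r_a^3\qquad(|z-y_a|\le r_a/8).\tag{14}$$
For coordinates with $|z_i-y_a|>r_a/5$ this follows directly from (12). For the others, $U\xi/(z-z_i)$ is analytic in the disc of radius $r_a/4$, and we apply the maximum principle to its second moment.

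Expand $F(z)=\sum_{s\ge0}F_{a,s}\big(8(z-y_a)/r_a\big)^s$. By (14) and Parseval's identity,
$$\sum_s\mathbb E|F_{a,s}|^2\le C\lambda b_a/r_a^3.\tag{15}$$

If $y_a$ is narrow, it is the only node in $J_a$. If it lies in $I$, we ignore it. Otherwise put $F_{a,0}=F(y_a)$ and $F_{a,s}=0$ for $s>0$. Then (15) still holds, because $|y_a-z_i|\ge r_a/2$ for all $i$.

Let $t=C/\eta^2$ with $C$ large. Let $n_a\ge0$ be the least integer with $2^{-n_a}\le t\inf_{J_a}\chi$. Lemma A.3 gives
$$\mathbb E\sum_an_a=\sum_a\sum_{s\ge0}\mathbb P\big(\inf_{J_a}\chi<2^{-s}/t\big)\le Cd/\sqrt t\le\eta d/3.$$

Let $\Pi$ be the orthogonal projection onto the common kernel of the rows $F_{a,s}$ with $s<n_a$. At the nodes of $J_a$,
$$|F(x)\Pi|^2\le C\,4^{-n_a}\sum_s|F_{a,s}|^2\le Ct^2\chi(x)^2\sum_s|F_{a,s}|^2.$$
The factor $\chi(x)^2$ cancels against $|V\xi|^2$. So (12) and (15) give
$$\mathbb E\|\mathbf E\Pi\|_F^2\le e^{C/\eta}\lambda^2d.$$

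By Markov's inequality, some outcome has both $\sum n_a\le j$ and $\|\mathbf E\Pi\|_F^2\le e^{C/\eta}\lambda^2d$. For this outcome, $\sigma_{2j+1}(\mathbf E)\le e^{C/\eta}\lambda$.

Now use (8). The five terms of (13) have norm at most $e^{C/\eta}\epsilon$ after we remove matrices of ranks at most $j$, $3j$, $3j$, $5j$ and $j$. ∎

### C.4. Completing the Proof

Every scalar series belongs to $\mathcal R_m$, by counting equations. So we may assume $1\le k<m$. Fix $\epsilon>\sigma_{k+1}(y)$ and $\eta=\delta/144$.

By Theorem 4.2 with $\delta=1$ and Proposition 3.1, we may change $\mathsf H(y)$ by at most $C\epsilon$ so that it corresponds to a function $\beta$ with $d\le\min(3k,m)$ simple poles off $\mathbb T$.

Split the pole set repeatedly until every part $Z_i$ is indecomposable, and write $\beta=\sum\beta_i$ accordingly. Let $\Phi_i$ be an orthonormal basis matrix for the space of $Z_i$, and let $\Phi=[\Phi_1,\Phi_2,\dots]$. There are fewer than $d$ splits, so
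$$\det\Phi^*\Phi\ge2^{-d},\qquad\operatorname{tr}\Phi^*\Phi=d.$$
The product of any $d-s$ eigenvalues of $\Phi^*\Phi$ is at most $e^s$. Hence at most $\eta d$ eigenvalues lie below $e^{-1}2^{-1/\eta}$.

We have $\mathbf L_\beta=\Phi\,(\bigoplus_iB_i)\,\Phi^{\mathsf T}$, where $B_i$ has the same nonzero singular values as $\mathbf L_{\beta_i}$. Let $k_i$ count those above $\epsilon'=e^{C/\eta}\epsilon$. Multiplying on both sides by the pseudoinverse of $\Phi$ shows that
$$\sum_ik_i\le k+2\eta d.$$

Apply Proposition C.1 to each $\beta_i$, in its own normalized variable, and add the results. This gives an approximant of order at most $k+6\eta d$.

The error from $Z_i$ has rank at most $3|Z_i|$. So the total error is a matrix of rank at most $13\eta d$ plus a matrix of nuclear norm at most $e^{C/\eta}d\,\epsilon$. Its singular value of index $\lfloor14\eta d\rfloor+1$ is therefore at most $e^{C/\eta}\epsilon$.

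Finally, apply Theorem 4.2 with $\delta=1$ to this error, which is itself a Hankel form. That adds at most $42\eta d$ to the order and leaves an error of norm at most $e^{C/\eta}\epsilon$. The total order is at most
$$k+48\eta d\le(1+\delta)k.$$
Let $\epsilon\downarrow\sigma_{k+1}(y)$. ∎

## Appendix D. Proof of Theorem 4.3

The first and last rows of a stacked Hankel matrix together contain all the data. Hence
$$\|\mathsf H(y)\|\ge\|y\|_2/\sqrt2.\tag{16}$$

**Part (i).** Let $m=k+2$, and use the basis $\phi_x$ of Appendix C.1. Let $y_0(t)=\sum_{x\ne\pm1}x^t$, summed over nodes. Its form is diagonal, and its diagonal vanishes exactly at $\pm1$.

The polynomials $\phi_1^2$, $\phi_1\phi_{-1}$ and $\phi_{-1}^2$ are linearly independent. So some series $y_1$ has the block $\begin{pmatrix}0&1\\1&0\end{pmatrix}$ at $\pm1$. Put $y=My_0+y_1$ and let $M\to\infty$. Taking a Schur complement gives $\sigma_{k+1}(y)\le1+o(1)$.

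A best approximant $\hat y\in\mathcal R_k$ stays at bounded distance from $My_0$. Its Schur complement vanishes, so its block at $\pm1$ is $O(1/M)$. Thus the functional of $y-\hat y$ takes the value $1+o(1)$ at
$$\phi_1\phi_{-1}=m^{-1}(z^m-1)(1+z^2+\dots+z^{m-2}).$$
This polynomial has coefficient norm $m^{-1/2}$. By (16), $\mathcal E_k(y)\ge\sqrt{m/2}-o(1)$. ∎

**Part (ii).** Put $\eta=\delta/8$, $J=\lfloor(k-2)/(1+2\eta)\rfloor$, $m=4J$ and $B=2J+1$. Consider
$$y(t)=\sum_{|l|\le J}c_l\zeta_l^t,\qquad\zeta_l=e^{i\pi l/m},$$
where the real and imaginary parts of the entries of $c_l\in\mathbb C^N$ lie in $[0,1]$.

*Every such $y$ has small $\sigma_{k+1}$.* For $f\in\mathcal P_n$, Lagrange interpolation at the nodes gives
$$f(\zeta)=\frac{\zeta^m-1}m\sum_x\frac{xf(x)}{\zeta-x}.$$
Require that $f(x)=0$ whenever $|\arg x|\le(1+\eta)\pi/4$. For the other nodes, expand $1/(\zeta-x)$ in powers of $(\zeta-1)/(x-1)$. Require also that the first $\lceil\eta J\rceil$ coefficients of the sum vanish.

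These are at most $k$ linear conditions. At each $\zeta_l$ the ratio has modulus at most $1-c\eta$, so $|f(\zeta_l)|\le C\eta^{-1}e^{-c\eta^2J}\|f\|$. Consequently
$$\sigma_{k+1}(y)\le C\eta^{-1}B\sqrt{Nm}\;e^{-c\eta^2J}.\tag{17}$$

*Some such $y$ is far from $\mathcal R_d$.* The Gram matrix of the sequences $\zeta_l^t$ is at least $(2m-B)I$. So the map $c\mapsto y$ has a linear left inverse $\pi$ of norm at most $1$.

Take the largest allowed $d$, or $d=1$ if that is zero. A dense subset of $\mathcal R_d$ is parametrized by $v=2(N+1)d$ real variables, through polynomials of degree at most $2m$. For large $k$ we have $v\le(1-\eta)\,2NB$.

Warren's theorem [23] says that $s\ge v$ real polynomials of degree at most $D$ in $v$ variables take at most $(4eDs/v)^v$ strict sign patterns. Divide $[0,1]^{2NB}$ into open cubes of side $1/M$. Apply the theorem to the differences between the coordinates of $\pi\hat y$ and the levels $i/M$. It shows that $\pi(\mathcal R_d)$ meets at most $(CmNBM)^v$ cubes.

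For $M=\lceil(2CmNB)^{1/\eta}\rceil$, this is fewer than $M^{2NB}$. Let $c$ be the center of a cube that is missed. By (16), $\mathcal E_d(y)\ge1/(3M)$. Since $M$ is polynomial in $k$, comparison with (17) proves the claim. ∎

## Appendix E. Proofs for Section 5

Let $k'=\lfloor(1+\delta/4)k\rfloor$, and write $Y=f+\zeta$. Apply Theorem 4.1 or 4.2 to $Y$ with parameters $k'$ and $\delta/4$. The resulting order is at most $d$. So both this approximant and the minimizer satisfy
$$\|\mathsf H(\hat f-f)\|\le C_\delta\big(\sigma_{k'+1}(f)+\|\mathsf H(\zeta)\|\big).$$

Let $H'$ be the rank-$k'$ truncation of $\mathsf H(f)$. The matrix $\mathsf H(\hat f)-H'$ has rank at most $5k$. Also
$$\sigma_{k'+1}(f)^2\le\frac4{\delta k}\sum_{j>k}\sigma_j(f)^2.$$
Therefore
$$\mathsf{Err}(\hat f,f)\le C_\delta\Big(\Delta_k(f)+\frac{k\,\|\mathsf H(\zeta)\|^2}{Nm^2}\Big).\tag{18}$$
Taking $\zeta=0$ proves the upper bound in Proposition 5.1. The lower bound is the Eckart–Young theorem.

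For Theorem 5.1, put $v=\Gamma^2+\gamma^2$. The variables $\zeta_a(t)$ are independent and centered, with
$$\mathbb E|\zeta_a(t)|^s\le\rho\,s!\,(C\sqrt v/\rho)^s\qquad(s\ge2).$$
Moreover,
$$\|\mathsf H(\zeta)\|^2\le\sum_a\sup_{z\in\mathbb T}\Big|\sum_t\zeta_a(t)z^t\Big|^2.$$
Each polynomial here has supremum at most twice its maximum over $\lceil2\pi T\rceil$ equally spaced points. Bernstein's concentration inequality and a union bound give
$$\mathbb E\|\mathsf H(\zeta)\|^2\le CNv\Big(\frac{T\log T}\rho+\frac{\log^2T}{\rho^2}\Big)\le\frac{CNvT\log T}\rho.$$
Substituting in (18) completes the proof. ∎
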